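# Exact moment relaxations of high order: the central path counts minimizers with multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halická, de Klerk and Roos showed that the central path in semidefinite optimization ends at the analytic center of a subset of the optimal set, a subset defined through the path itself. We ask what the limit is for a moment relaxation of a nonconvex polynomial problem, where the optimal solutions are mixtures of global minimizers. Assume a ball constraint, strict feasibility, and exactness of the hierarchy with finitely many minimizers, as certified for instance by flat truncation. We prove that at every sufficiently high order the masses in the limit are proportional to certain multiplicities of the minimizers. The multiplicity is a rational number determined by the Taylor series of the data at that minimizer alone. If all minimizers are interior, the analytic center gives them equal masses, whereas the central path counts a nondegenerate minimizer once and a minimizer of type $x_1^{2k}+x_2^2+\dots+x_n^2$ exactly $(k+1)/2$ times. Under the same assumptions, the multiplicities decide strict complementarity and give the limits of bounded infeasible central paths. For sums of squares of monomials we compute them combinatorially.

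**Key words:** Semidefinite optimization, central path, analytic center, moment relaxation, strict complementarity, multiplicity.

**AMS subject classification:** 90C22, 90C23, 90C51, 14P10

## 1 Introduction

We begin with the polynomial problem, its relaxations and their central paths.

Let $V\subseteq\mathbb R^n$ be a nonempty real algebraic set, such as $\mathbb R^n$ or a sphere. Let $A$ be the ring of polynomial functions on $V$, and $A_k$ the subspace of those represented in degree at most $k$ (so $A_k=0$ for $k<0$). For polynomials $f,g_1,\dots,g_m$ consider

$$\min\{f(x)\ :\ x\in V,\ g_j(x)\ge0\ (j=1,\dots,m)\}.$$

A *minimizer* will always mean a global one. Put $g_0=1$ and, for an integer $d$,

$$d_j=d-\lceil \deg g_j/2\rceil,\qquad E=A_{2d},\qquad U=A_{d_0}\oplus\dots\oplus A_{d_m}.$$

For $u=(p_0,\dots,p_m)$ and $v=(q_0,\dots,q_m)$ in $U$ we write $\langle u,v\rangle=\sum_jg_jp_jq_j\in E$. The finite sums of elements $\langle u,u\rangle$ form a cone $Q_d$, and $Q=\bigcup_dQ_d$. Two assumptions are in force everywhere below.

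**Assumption 1.1** *One has $R-|x|^2\in Q_1$ for some $R>0$, and no nonzero element of $A$ vanishes on $\{x\in V: g_j(x)>0\text{ for all }j\}$.*

**Assumption 1.2** *The minimum value is $0$, and $f\in Q$.*

The first covers balls, spheres, tori, and boxes described by $1-x_i^2\ge0$. The second says, after a constant has been subtracted from $f$, that the hierarchy below converges finitely. An *order* is an integer $d\ge1$ with all $d_j\ge0$ and $f\in Q_d$.

Fix a basis $u_1,\dots,u_{\bar n}$ of $U$. For a linear functional $L$ on $E$, let $M(L)$ be the matrix with entries $L\langle u_k,u_l\rangle$. The adjoint map is $M^T(X)=\sum X_{kl}\langle u_k,u_l\rangle$. Lasserre's relaxation [8] of order $d$ is the pair of semidefinite optimization (SDO) problems

$$(P_d):\qquad\max\{\lambda\ :\ M^T(X)=f-\lambda,\ X\succeq0\},$$

$$(D_d):\qquad\min\{L(f)\ :\ L(1)=1,\ Z=M(L)\succeq0\}.$$

We denote the feasible and optimal sets of $(D_d)$ by $\mathcal D$ and $\mathcal D^*$. Both problems have value $0$, and both are strictly feasible (Section 2). The *central path* $(X_\mu,\lambda_\mu,L_\mu,Z_\mu)$, $\mu>0$, consists of the feasible solutions with $X_\mu Z_\mu=\mu I$. Its components $L_\mu$ and $\lambda_\mu$ do not depend on the basis.

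The evaluation $\delta_a$ at any minimizer $a$ lies in $\mathcal D^*$. Our most explicit results use a third assumption, which will be invoked by name.

**Assumption 1.3** *There are finitely many minimizers $a_1,\dots,a_r$, and at some order every $L\in\mathcal D^*$ annihilates $\prod_i|x-a_i|^2$.*

This holds when a solution of maximal rank passes the flat truncation test, the usual stopping criterion of the hierarchy (see [12] and [1, Theorem 4.1]). If $m\le1$, its second half follows from the first (Lemma 2.1).

The central path of an SDO problem converges, but without strict complementarity its limit may differ from the analytic center of the optimal set [5]. Halická, de Klerk and Roos [6] identified the limit as the analytic center of a subset $\mathcal D_{F^*}\subseteq\mathcal D^*$, and showed that the two sets agree for convex quadratically constrained problems. Sporre and Forsgren [14] characterized the limit by an auxiliary convex problem. So did da Cruz Neto, Ferreira and Monteiro [4], assuming that the degenerate blocks of the path are $O(\sqrt\mu)$. Expansions of the path in fractional powers of $\mu$ are studied in [2, 11]. For exact moment relaxations it is known that a solution of maximal rank, such as the limit of the path, gives positive mass to every minimizer [1, 9]. We know of no earlier determination of these masses.

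Our question comes from Example 1 of [6], where $y_3$ is minimized subject to

$$\begin{bmatrix}y_1&y_2\\y_2&y_3\end{bmatrix}\succeq0,\qquad y_2\ge0,\qquad1-y_1\ge0.$$

The optimal set is the segment $0\le y_1\le1$, and the path ends at $y_1=3/5$. One can read $y_1,y_2,y_3$ as the moments of degree $0,1,2$ of a measure on a half-line, and $1-y_1$ as the mass of one further point. The path then divides a unit mass between two minimizers in the ratio $3:2$. *What do these numbers count?*

We attach to each minimizer $a$ a multiplicity $\kappa(a)$, defined by three rules in the ring of formal power series at $a$. Under Assumptions 1.1–1.3 we prove that it is rational, and that at all large orders

$$\lim_{\mu\downarrow0}L_\mu=\frac{\sum_i\kappa(a_i)\,\delta_{a_i}}{\sum_i\kappa(a_i)},\qquad \lambda_\mu=-\mu\sum_i\kappa(a_i)+o(\mu).$$

No nondegeneracy, constraint qualification at the minimizers, or rate of decay is assumed. The multiplicity is introduced in Section 3. Section 4 proves the formula, together with a version that allows infinitely many minimizers, and determines when $\mathcal D_{F^*}=\mathcal D^*$. Multiplicities are computed in Sections 5 and 6, and Section 7 treats infeasible paths.

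## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $X\bullet Z=\operatorname{trace}(XZ)$, and $h\le_Qh'$ if $h'-h\in Q$.

Clearly $p^2Q_k\subseteq Q_{k+l}$ for $p\in A_l$. Hence Assumption 1.1 gives $R^{|\alpha|}-x^{2\alpha}\in Q_{|\alpha|}$ by induction on $|\alpha|$. Since $x^{2\alpha}+x^{2\beta}\pm2x^{\alpha+\beta}$ is a square,

$$\text{for each }h\in A_{2k}\text{ there is a }C\text{ with }C\pm h\in Q_k.\tag{1}$$

So $\mathcal D$ is compact, and a nonzero $L$ with $M(L)\succeq0$ has $L(1)>0$. Applying (1) to $f-M^T(I)$ shows that $(P_d)$ is strictly feasible. A suitable average of evaluations at points where all $g_j>0$ is strictly feasible for $(D_d)$. The map $M$ is injective, so the results of [6] apply.

**Theorem 2.1** ([6, Theorems 2.1, 3.1, 4.1, Lemma 4.2, Corollary 4.1]) *The central path converges to a maximally complementary solution $(X^*,0,L^*,Z^*)$. Let the subscript $N$ denote the compression of a matrix to the range of $Z^*$. There is a matrix $F_N^*\succeq0$ with $Z_N^*-F_N^*\succ0$ such that*

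$$(X_\mu)_N/\mu\to(Z_N^*-F_N^*)^{-1},$$

*and $L^*$ is the analytic center of $\mathcal D_{F^*}=\{L\in\mathcal D^*:M(L)_N-F_N^*\succeq0\}$. Under strict complementarity, $F_N^*=0$.*

The centering equations give, for every functional $\Lambda$ on $E$,

$$Z_\mu^{-1}\bullet M(\Lambda)=\frac{\Lambda(f)-\lambda_\mu\Lambda(1)}{\mu}.\tag{2}$$

Taking $\Lambda=L_\mu$ and using $\lambda_\mu\le0\le L_\mu(f)$, we get

$$0\le L_\mu(f)\le\bar n\mu,\qquad0\le-\lambda_\mu\le\bar n\mu.\tag{3}$$

Call $h\in A$ *null* if, at some order with $h\in E$, every $L\in\mathcal D^*$ has $L(h)=0$. Optimal solutions restrict to optimal solutions, so the same then holds at all higher orders. Put

$$\mathfrak a=\{p\in A:\ p^2\le_QCf\text{ for some }C\}.$$

The next lemma adapts standard arguments on quadratic modules; compare [10, Chapter 4] and [1, Section 3].

**Lemma 2.1**

*(a) The set $\mathfrak a$ is an ideal containing $f$. Let $\mathfrak r$ be its radical. If $h,h'\in Q$ and $h+h'\in\mathfrak r$, then $h\in\mathfrak r$.*

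*(b) Every element of $\mathfrak r$ is null, and every null element of $Q$ lies in $\mathfrak r$.*

*(c) If $Q$ is closed under multiplication, for example if $m\le1$, then every $h$ vanishing at all minimizers lies in $\mathfrak r$.*

**Proof:** (a) We have $(p+q)^2\le_Q2p^2+2q^2$, and $q^2p^2\le_QCp^2$ by (1). Hence $\mathfrak a$ is an ideal. If $z\in Q$ and $C-z\in Q$, then $Cz(C-z)=z^2(C-z)+z(C-z)^2\in Q$. Thus every $z\in Q$ satisfies $z^2\le_QCz$ for some $C$. In particular $f\in\mathfrak a$.

For $h,h'\in Q$, both $h^3$ and $(h+h')^3-h^3=3h^2h'+3hh'^2+h'^3$ lie in $Q$. By iteration, $z:=h^{3^k}\in Q$ and $z\le_Q(h+h')^{3^k}$. If $h+h'\in\mathfrak r$ and $k$ is large, the right side equals $p^2(h+h')$ with $p\in\mathfrak a$. Then $z\le_QCp^2$ by (1). Hence $z^2\le_QCf$ and $h\in\mathfrak r$.

(b) If $h\in\mathfrak r$, then $h^{2^k}\le_QCf$ for some $k\ge1$. At large orders, every $L\in\mathcal D^*$ therefore has $L(h^{2^k})=0$. Repeated use of $L(p)^2\le L(p^2)$ gives $L(h)=0$.

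Conversely, let $h\in Q$ be annihilated by $\mathcal D^*$ at order $d$. Let $U^0=\{(p_j)\in U:g_jp_j\in\mathfrak r\text{ for all }j\}$. Then $\langle U^0,U\rangle\subseteq\mathfrak r$. By (a), a sum $\sum_i\langle v_i,v_i\rangle$ lies in $\mathfrak r$ only if all $v_i\in U^0$. So the image of $Q_d$ in $E/(E\cap\mathfrak r)$ is the image of the semidefinite cone over a complement of $U^0$, under a linear map that kills no nonzero element of that cone. It is therefore closed.

A functional that is nonnegative on this image annihilates $f$, so it is a nonnegative multiple of an element of $\mathcal D^*$. It thus annihilates $h$. By separation, $-h\in Q_d+\mathfrak r$, and (a) gives $h\in\mathfrak r$.

(c) By the Positivstellensatz [10, Theorem 2.2.1], $-h^{2k}\in Q+fA$ for some $k$. Now apply (a). $\Box$

We call a minimizer $a$ *resolved* if $e^2|x-a|^2$ is null for some $e\in A$ with $e(a)=1$. In case (c) it suffices that $e$ vanish at all other minimizers. For large $d$ and $L\in\mathcal D^*$, the Cauchy–Schwarz inequality then gives $L(e(x_i-a_i)q)=0$ for all coordinates $i$ and all $q\in A_d$. Hence

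$$L(eh)=h(a)\,w_a(L)\quad(h\in A_d),\qquad\text{where }w_a(L):=L(e).\tag{4}$$

We call $w_a(L)$ the *mass* of $L$ at $a$. Two choices $e,e'$ give the same mass at large orders, namely $L(ee')$.

Let $\rho(a)$ be the number of indices $j\in\{0,\dots,m\}$ with $g_j(a)>0$.

**Lemma 2.2** *Under Assumption 1.3 all minimizers are resolved. For large $d$, the set $\mathcal D^*$ is the simplex with vertices $\delta_{a_1},\dots,\delta_{a_r}$, and its analytic center is $\sum_i\rho(a_i)\delta_{a_i}/\sum_i\rho(a_i)$.*

**Proof:** Expanding $\prod_i|x-a_i|^2$ gives a sum of squares of generators of the ideal $\mathfrak i$ of the minimizers. Lemma 2.1 yields $\mathfrak i\subseteq\mathfrak r$, so every element of $\mathfrak i$ is null. Any $e_i$ that equals $1$ at $a_i$ and $0$ at the other minimizers shows that $a_i$ is resolved.

For each $k\le n$ choose $q_k\in\mathfrak i$ that is a monic polynomial of degree $r$ in $x_k$ alone. Let $d$ be large and $L\in\mathcal D^*$. Then $L(q_k^2)=0$, so $L(q_k^2p^2)=0$ for $p\in A_{d-r}$ by (1). By Cauchy–Schwarz, $L$ annihilates $q_kA_{2d-r}$. Division by the $q_k$ does not raise degrees, and it reduces $\mathfrak i\cap E$ to the fixed finite-dimensional space $\mathfrak i\cap A_{n(r-1)}$. This space is also annihilated for large $d$. Hence $L=\sum w_i\delta_{a_i}$ with $w_i=w_{a_i}(L)=L(e_i^2)\ge0$.

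The quadratic form of $M(L)$ is $\sum_{i,j}w_ig_j(a_i)p_j(a_i)^2$. For large $d$ the linear forms $p_j(a_i)$ on $U$ are independent. Therefore $\det M(L)_N=c\prod_iw_i^{\rho(a_i)}$, which is largest when $w_i$ is proportional to $\rho(a_i)$. $\Box$

## 3 The multiplicity of a minimizer

This section defines $\kappa(a)$ without reference to any relaxation, and then relates it to the nearly optimal solutions of $(D_d)$.

Fix a minimizer $a$. Let $\mathfrak m\subset A$ be its maximal ideal and $\hat A$ the completion of $A$ at $\mathfrak m$. For $V=\mathbb R^n$ this is the ring of formal power series in $x-a$. We use the same letter for an element of $A$ and its image in $\hat A$. Let $\hat Q$ be the set of finite sums of elements $g_jp^2$ with $p\in\hat A$.

A function $\nu:\hat A\to[0,1]$ is *admissible* if it obeys the following rules.

- **(R1)** $\nu(0)=\nu(f)=1$, and $\nu(th+t'h')\ge\min\{\nu(h),\nu(h')\}$ for all real $t,t'$.
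- **(R2)** $\nu(h)\ge\nu(h+h')$ for $h,h'\in\hat Q$.
- **(R3)** $2\nu(g_jpq)\ge\nu(g_jp^2)+\nu(g_jq^2)$ for $p,q\in\hat A$ and $0\le j\le m$.

The constant $1$ is admissible, and the rules are preserved by pointwise infima. So there is a least admissible function $\nu_a$. Put

$$\mathfrak b_j(t)=\{p\in\hat A:\ \nu_a(g_jp^2)\ge t\},\qquad0\le t\le1.$$

By (R1) and (R3) these are linear subspaces. The *multiplicity* of $a$ is

$$\kappa(a)=\sum_{j=0}^m\int_0^1\dim_{\mathbb R}\big(\hat A/\mathfrak b_j(t)\big)\,dt.\tag{5}$$

By construction it is invariant under formal changes of coordinates.

**Lemma 3.1**

*(a) One has $\nu_a(ph)\ge\nu_a(h)$ for all $p,h\in\hat A$. Hence the $\mathfrak b_j(t)$ are ideals, and $\nu_a$ does not change when $f$ is multiplied by a series that is positive at $a$.*

*(b) Let $\xi:\hat A\to\mathbb R[[\tau]]$ be an $\mathbb R$-algebra homomorphism such that each $\xi(g_j)$ is zero or has positive lowest coefficient. If $\operatorname{ord}\xi(f)\ge k\ge1$, then $\nu_a(h)\le\operatorname{ord}\xi(h)/k$ for all $h$. In particular, $\nu_a(h)=0$ if $h(a)\ne0$, and $\kappa(a)\ge\rho(a)$.*

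**Proof:** (a) For large $C$ the series $C-p^2$ is a square in $\hat A$. So (R2), applied to $Cf=p^2f+(C-p^2)f$, gives $\nu_a(p^2f)=1$. It follows that $h\mapsto\nu_a(p^2h)$ is admissible, and hence at least $\nu_a$. Now use $4p=(p+1)^2-(p-1)^2$.

(b) The function $\min\{1,\operatorname{ord}\xi(h)/k\}$ is admissible: lowest terms do not cancel in $\xi(\hat Q)$, and $\min\{1,\cdot\}$ is concave. For the last sentence take $\xi(h)=h(a)$. $\Box$

Now fix an order $d$. For $0\ne h\in E$ consider

$$m_h(\varepsilon)=\max\{|L(h)|\ :\ L\in\mathcal D,\ L(f)\le\varepsilon\}.$$

This function is semialgebraic and bounded. Mixing an optimal solution with a feasible one that does not annihilate $h$ shows that $m_h(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. Its Puiseux expansion therefore gives

$$m_h(\varepsilon)\sim c\,\varepsilon^{\omega(h)}\quad(\varepsilon\downarrow0),\qquad\omega(h)\in\mathbb Q\cap[0,1].$$

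Put $\omega(0)=1$, and $\gamma(u)=\omega(\langle u,u\rangle)$ for $u\in U$. The function $\omega$ satisfies (R1) on $E$ and (R2) on $Q_d$. By Cauchy–Schwarz,

$$2\omega(\langle u,v\rangle)\ge\gamma(u)+\gamma(v).\tag{6}$$

The set $J=\{h\in E:\omega(h)=1\}$ is a subspace. We write $h\equiv h'$ if $h-h'\in J$; in that case $\omega(h)=\omega(h')$.

The sets $\{\omega\ge t\}$ form a finite chain of subspaces of $E$. By (6), so do the sets $\{\gamma\ge t\}$ in $U$. A basis is *adapted* to such a function if every member of the chain is spanned by part of the basis. The value of the function at a nonzero vector is then its least value at the basis vectors that occur in that vector.

The next proof makes a moment matrix diagonally dominant through strict midpoint inequalities. This device is used for monomial matrices in [3, Section 2.4].

**Lemma 3.2** *At every order, $\omega(h)\le\nu_a(h)$ for all $h\in E$.*

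**Proof:** We may assume $\nu_a(h)<1$. For $u=(p_j)\in U$ put $\beta(u)=\nu_a(\langle u,u\rangle)$. By (R1) and (R2), $\beta(u)=\min_j\nu_a(g_jp_j^2)$. So (R3) gives

$$2\nu_a(\langle u,v\rangle)\ge\beta(u)+\beta(v).$$

A basis adapted to $\beta$ yields $U=\bigoplus_tU_t$ with $\beta=t$ on $U_t\setminus\{0\}$. Here $t$ runs through the finite set $\Omega$ of values of $\nu_a$ on $E$, and some $U_t$ may be zero. Since $\nu_a(1)=0$, we have $U_0\ne0$.

Let $t\in\Omega$ and $t<1$. By (R2), the compact convex hull of $\{\langle u,u\rangle:u\in U_t,\ |u|=1\}$ misses the subspace $\{\nu_a>t\}$ of $E$. So some functional $\Lambda_t$ vanishes on this subspace while $M(\Lambda_t)$ is positive definite on $U_t$. After a small perturbation, we may assume $\Lambda_t(h)\ne0$ for $t=\nu_a(h)$. Let $\Lambda_1$ be strictly feasible.

Fix $0<\eta<1$, put $\phi(t)=t^\eta$, and define

$$\Lambda^\varepsilon=\sum_{t\in\Omega}\varepsilon^{\phi(t)}\Lambda_t.$$

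Only terms with $t\ge\nu_a(h')$ contribute to $\Lambda^\varepsilon(h')$. For $u\in U_t$ and $v\in U_{t'}$ it follows that $\Lambda^\varepsilon\langle u,v\rangle=O(\varepsilon^{\phi((t+t')/2)})$. Since $\phi$ is strictly concave,

$$\varepsilon^{-(\phi(t)+\phi(t'))/2}\,\Lambda^\varepsilon\langle u,v\rangle\ \longrightarrow\ \begin{cases}\Lambda_t\langle u,v\rangle,&t=t',\\0,&t\ne t'.\end{cases}$$

Thus $M(\Lambda^\varepsilon)\succ0$ for small $\varepsilon$. Moreover $\Lambda^\varepsilon\to\Lambda_0\ne0$, so $\Lambda_0(1)>0$. The functional $L=\Lambda^\varepsilon/\Lambda^\varepsilon(1)$ is feasible, with $L(f)=O(\varepsilon)$ and $|L(h)|\ge c\,\varepsilon^{\phi(\nu_a(h))}$. Hence $\omega(h)\le\nu_a(h)^\eta$. Let $\eta\uparrow1$. $\Box$

At a resolved minimizer the local function can be recovered from the global one.

**Lemma 3.3** *Let $a$ be resolved. There is a linear map $\pi:\hat A\to A$ of finite rank, with $\pi^2=\pi$, such that for all large $d$:*

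*(i) $g_j(\pi p)q\equiv\pi(g_jpq)$ for $p\in\hat A$ and $q\in A_{d_j}$;*

*(ii) $g_j(\pi p)(\pi q)\equiv\pi(g_jpq)$ for $p,q\in\hat A$;*

*(iii) $\omega(\pi h)=\nu_a(h)$ for $h\in\hat A$;*

*(iv) $L(\pi h)=h(a)w_a(L)$ for $h\in\hat A$ and $L\in\mathcal D^*$.*

**Proof:** Translate so that $a=0$. By Lemma 2.1, each $ex_i$ lies in $\mathfrak r$. So for some $k\ge1$ the element $b=e^k$ satisfies $bx^\alpha\in\mathfrak a$ whenever $|\alpha|=k$. For large $d$, these finitely many elements satisfy $Cf-b^2x^{2\alpha}\in Q_d$. By (1), the same then holds for $k\le|\alpha|\le d-\deg b$. Now (6) gives $b^2x^\alpha\in J$ for $2k\le|\alpha|\le2d-2\deg b$. Consequently, for large $d$,

$$b^2h\in J\qquad\text{for all }h\in\mathfrak m^{2k}\cap A_{2d-2\deg b}.\tag{7}$$

Indeed, such an $h$ is a combination of the monomials just listed and an element of $\mathfrak m^{2k}\cap A_{2k-1}$. The latter space lies in the span of finitely many fixed monomials of degree at least $2k$.

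Choose a linear complement $W$ of $\mathfrak m^{2k}$ in $A$. The element $b$ is a unit in $A/\mathfrak m^{2k}=\hat A/\mathfrak m^{2k}\hat A$. So we may define $\pi h$ as the unique element of $b^2W$ that is congruent to $h$ modulo $\mathfrak m^{2k}$. Then $\pi^2=\pi$. Take $d$ so large that $b^2W\subseteq A_{d_j}$ for all $j$.

The two sides of (i) differ by $b^2h$, where $h\in\mathfrak m^{2k}$ has degree at most $d$ plus a constant independent of $d$. So (i) follows from (7). Replacing $q$ by $\pi q$ gives (ii), and (4) gives (iv).

For (iii), we first show that $\omega\circ\pi$ is admissible. By (ii), $\pi$ maps $\hat Q$ into $Q_d+J$, which gives (R2). Rule (R3) follows from (ii) and (6). In (R1), only $\omega(\pi f)=1$ needs proof. Put $z=\pi(1)$. For large $d$, (7) gives $\pi f\equiv z^2f$ and $z(1-z)f\equiv0$. Hence

$$f\equiv z^2f+(1-z)^2f,$$

with both summands in $Q_d$. So $\omega(\pi f)=\omega(z^2f)\ge\omega(f)=1$. By the minimality of $\nu_a$ we conclude that $\omega(\pi h)\ge\nu_a(h)$.

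Conversely, (7) and Lemma 3.2 give $\nu_a(b^2x^\alpha)=1$ for $|\alpha|=2k$. These elements generate $\mathfrak m^{2k}\hat A$, so $\nu_a=1$ on that ideal by Lemma 3.1(a). Using Lemma 3.2 again, $\nu_a(h)=\nu_a(\pi h)\ge\omega(\pi h)$. $\Box$

## 4 Masses at the end of the central path

In this section we rescale the path, and then test (2) with a functional that sees only one minimizer.

Take the basis $u_1,\dots,u_{\bar n}$ adapted to $\gamma$. Put $\gamma_k=\gamma(u_k)$ and $\Gamma=\operatorname{diag}(\gamma_k)$. For a family of matrices $Y_\mu$, write $\hat Y_\mu=\mu^{-\Gamma/2}Y_\mu\mu^{-\Gamma/2}$. A block rescaling of this kind, for degenerate blocks of size $\sqrt\mu$, appears in [4].

**Lemma 4.1** *At every order, $\hat Z_\mu$ converges to a positive definite matrix as $\mu\downarrow0$.*

**Proof:** By (3), $L_\mu(h)=O(\mu^{\omega(h)})$ for all $h\in E$. So $\hat Z_\mu$ is bounded by (6). It is semialgebraic in $\mu$, and hence has a limit $\hat Z\succeq0$.

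If $L\in\mathcal D$ and $L(f)\le t\mu$, then (2) and (3) give $Z_\mu^{-1}\bullet M(L)\le t+\bar n$. Therefore

$$M(L)\preceq(t+\bar n)Z_\mu.\tag{8}$$

With $t=1$, this shows that $L_\mu\langle u,u\rangle\ge c\mu^{\gamma(u)}$ for each $u\ne0$. So no eigenvector of $\Gamma$ lies in $\ker\hat Z$.

With $L=L_{2\mu}$, (8) gives $Z_{2\mu}\preceq3\bar nZ_\mu$. In the limit, $2^{\Gamma/2}\hat Z\,2^{\Gamma/2}\preceq3\bar n\hat Z$. Thus $\ker\hat Z$ is invariant under $2^{\Gamma/2}$. If it were nonzero, it would contain an eigenvector of $\Gamma$. $\Box$

Define

$$s_d=\sum_k(1-\gamma_k).$$

This rational number does not depend on the adapted basis. It is positive because $\omega(1)=0$. The next lemma is stated for perturbed paths as well, for use in Section 7.

**Lemma 4.2** *Let $\mu\downarrow0$ along a sequence. Let $L'_\mu\to L'$ be functionals with $L'_\mu(h)=O(\mu^{\omega(h)})$ for all $h\in E$. Let $Z'_\mu=M(L'_\mu)+O(\mu)$ be matrices with $Z'_\mu\succeq cZ_\mu$. Consider either of two cases:*

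*(a) $\pi$ is the identity and $\kappa=s_d$;*

*(b) $a$ is resolved, $\pi$ and $d$ are as in Lemma 3.3, and $\kappa=\kappa(a)$.*

*Then $\kappa$ is finite and rational, and there are functionals $\Lambda_\mu$ with*

$$\Lambda_\mu(f)=0,\qquad\Lambda_\mu\to L'\circ\pi,\qquad(Z'_\mu)^{-1}\bullet M(\Lambda_\mu)\to\kappa.$$

**Proof:** The map $\pi$ acts as a projection on $E$ and, componentwise, on $U$. In both cases,

$$\omega(\pi h)\ge\omega(h),\qquad\gamma(\pi u)\ge\gamma(u),\qquad\langle\pi u,v\rangle\equiv\pi\langle u,v\rangle.\tag{9}$$

In case (b) this follows from Lemmas 3.2 and 3.3. So $\pi$ preserves both chains of subspaces. We may therefore choose adapted bases $(u_k)$ of $U$ and $(h_i)$ of $E$ with

$$\pi u_k=\chi_ku_k,\qquad\pi h_i=\chi'_ih_i,\qquad\chi_k,\chi'_i\in\{0,1\}.$$

The assertions of the lemma are unaffected by the change of basis. Put $\omega_i=\omega(h_i)$ and

$$\theta_k=\chi_k(1-\gamma_k),\qquad\Theta=\operatorname{diag}(\theta_k),\qquad\theta'_i=\chi'_i(1-\omega_i).$$

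We first check that $\operatorname{trace}\Theta=\kappa$. In case (a) this is the definition. In case (b), $\pi$ maps $\hat A^{m+1}$ onto $\pi U$, and Lemma 3.3 gives $\gamma(\pi u)=\min_j\nu_a(g_jp_j^2)$ for $u=(p_j)$. So the preimage of $\pi U\cap\{\gamma\ge t\}$ is $\bigoplus_j\mathfrak b_j(t)$. Comparing codimensions,

$$\#\{k:\chi_k=1,\ \gamma_k<t\}=\sum_j\dim\hat A/\mathfrak b_j(t).$$

Integration over $t$ gives $\operatorname{trace}\Theta=\kappa(a)$. In particular, $\kappa$ is finite and rational.

Now define

$$\Lambda_\mu(h_i)=\theta'_i\,L'_\mu(h_i).$$

This functional vanishes on $J$, which contains $f$. Since $L'(h_i)=0$ whenever $\omega_i>0$, we have $\Lambda_\mu\to L'\circ\pi$.

Fix $k,l$, put $t=(\gamma_k+\gamma_l)/2$, and expand $\langle u_k,u_l\rangle$ in the basis $(h_i)$. By (6), only elements with $\omega_i\ge t$ occur. We claim that

$$2\theta'_i=\theta_k+\theta_l\qquad\text{whenever }h_i\text{ occurs and }\omega_i=t.\tag{10}$$

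If $t=1$, both sides vanish. If $t<1$, compare the coefficients of $h_i$ in the congruence $\chi_k\langle u_k,u_l\rangle\equiv\pi\langle u_k,u_l\rangle$ from (9). This gives $\chi_k=\chi'_i$. By symmetry $\chi_l=\chi'_i$, and (10) follows.

The terms with $\omega_i>t$ contribute $o(\mu^t)$. Hence

$$\Lambda_\mu\langle u_k,u_l\rangle=\tfrac12(\theta_k+\theta_l)\,L'_\mu\langle u_k,u_l\rangle+o(\mu^t).$$

Here $L'_\mu\langle u_k,u_l\rangle$ may be replaced by $(Z'_\mu)_{kl}$: the error $O(\mu)$ is $o(\mu^t)$ if $t<1$, and it is multiplied by zero if $t=1$. Thus

$$\mu^{-\Gamma/2}M(\Lambda_\mu)\mu^{-\Gamma/2}=\tfrac12\big(\Theta\hat Z'_\mu+\hat Z'_\mu\Theta\big)+o(1).$$

By Lemma 4.1, $(\hat Z'_\mu)^{-1}$ is bounded. Taking the inner product with it gives $(Z'_\mu)^{-1}\bullet M(\Lambda_\mu)\to\operatorname{trace}\Theta$. $\Box$

**Theorem 4.1** *Let Assumptions 1.1 and 1.2 hold. At every order, $-\lambda_\mu/\mu\to s_d$. If $a$ is a resolved minimizer, then $\kappa(a)$ is finite and rational, and for all large $d$*

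$$w_a(L^*)=\kappa(a)/s_d.$$

**Proof:** Apply Lemma 4.2 to the central path itself, and substitute $\Lambda_\mu$ into (2). This gives $-(\lambda_\mu/\mu)\Lambda_\mu(1)\to\kappa$. In case (a), $\Lambda_\mu(1)\to1$. In case (b), $\Lambda_\mu(1)\to w_a(L^*)$ by Lemma 3.3(iv). $\Box$

So at large orders the masses of two resolved minimizers are in the ratio of their multiplicities, whatever the remaining minimizers look like.

**Theorem 4.2** *Let Assumptions 1.1–1.3 hold. For all large $d$,*

$$s_d=\sum_{i=1}^r\kappa(a_i)\qquad\text{and}\qquad L^*=\frac{\sum_i\kappa(a_i)\,\delta_{a_i}}{\sum_i\kappa(a_i)}.$$

*For these $d$, the limit $L^*$ is the analytic center of $\mathcal D^*$ if and only if $\kappa(a_i)/\rho(a_i)$ is independent of $i$.*

**Proof:** By Lemma 2.2, $L^*=\sum_iw_{a_i}(L^*)\delta_{a_i}$, and the masses add up to one. Apply Theorem 4.1, and compare with the analytic center given in Lemma 2.2. $\Box$

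The multiplicities also measure the matrix $F_N^*$ of [6].

**Corollary 4.1** *Under Assumptions 1.1–1.3 and for large $d$,*

$$F_N^*\bullet(Z_N^*-F_N^*)^{-1}=\sum_i\big(\kappa(a_i)-\rho(a_i)\big),\tag{11}$$

*and the following are equivalent:*

*(i) $\kappa(a_i)=\rho(a_i)$ for all $i$;*

*(ii) $F_N^*=0$;*

*(iii) the relaxation has a strictly complementary solution.*

*If $r\ge2$, they are also equivalent to $\mathcal D_{F^*}=\mathcal D^*$.*

**Proof:** Take $\Lambda=L^*$ in (2). By Theorems 2.1 and 4.1, $Z_N^*\bullet(Z_N^*-F_N^*)^{-1}=s_d$. The proof of Lemma 2.2 shows that $\operatorname{rank}Z^*=\sum_i\rho(a_i)$, and (11) follows. Since $\kappa\ge\rho$, (i) and (ii) are equivalent.

By Lemma 4.1 and $X_\mu=\mu Z_\mu^{-1}$, the ranks of $Z^*$ and $X^*$ are the numbers of indices with $\gamma_k=0$ and $\gamma_k=1$, respectively. So (iii) holds exactly when no $\gamma_k$ lies in $(0,1)$. This means $s_d=\operatorname{rank}Z^*$, which is (i).

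Clearly (ii) gives $\mathcal D_{F^*}=\mathcal D^*$. Conversely, this equality gives $0\preceq F_N^*\preceq M(\delta_{a_i})_N$ for $i=1,2$. The ranges of these two matrices meet only in zero, so $F_N^*=0$. $\Box$

## 5 Interior minimizers

Here we evaluate (5) when no constraint is active. Call a minimizer $a$ *interior* if $V$ is nonsingular at $a$ and all $g_j(a)>0$. Then $\hat A\cong\mathbb R[[x_1,\dots,x_{n'}]]$, where $n'$ is the local dimension, and each $g_j$ is the square of a unit. Hence all $\mathfrak b_j(t)$ coincide, and

$$\rho(a)=m+1,\qquad\kappa(a)=(m+1)\kappa_0(a),\qquad\kappa_0(a):=\int_0^1\dim\hat A/\mathfrak b_0(t)\,dt.$$

The number $\kappa_0(a)$ depends only on the series $f$.

A function $\varphi$ on $\mathbb N^{n'}$ is *midpoint concave* if $2\varphi(\alpha)\ge\varphi(\alpha')+\varphi(\alpha'')$ whenever $2\alpha=\alpha'+\alpha''$. The role of lattice midpoints in sums of squares goes back to Reznick [13]. Midpoint inequalities describe tropicalized pseudo-moment cones in [3], where a stabilization at high order is also proved.

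**Theorem 5.1** *Let $a$ be interior. Suppose that $f=\sum_{\alpha\in S}x^{2\alpha}$ in formal coordinates at $a$, where $S\subset\mathbb N^{n'}\setminus\{0\}$ is finite and meets every coordinate axis. Let $\varphi:\mathbb N^{n'}\to[0,1]$ be the least midpoint concave function equal to $1$ on $S$. Then*

$$\kappa_0(a)=\sum_{\alpha\in\mathbb N^{n'}}\big(1-\varphi(\alpha)\big).$$

**Proof:** A bounded concave sequence is nondecreasing. So $\varphi$ is nondecreasing in each coordinate and equals $1$ outside a finite set. It suffices to show that $\mathfrak b_0(t)$ is the ideal of series supported in $\{\varphi\ge t\}$.

By (R2) and (R3), the function $\alpha\mapsto\nu_a(x^{2\alpha})$ equals $1$ on $S$ and is midpoint concave. It therefore dominates $\varphi$, and $\mathfrak b_0(t)$ contains that ideal.

For the other inclusion, put

$$\tilde\varphi(\beta)=\max_{\alpha'+\alpha''=\beta}\tfrac12\big(\varphi(\alpha')+\varphi(\alpha'')\big),\qquad\nu(h)=\min_{\beta\in\operatorname{supp}h}\tilde\varphi(\beta),\qquad\nu(0)=1.$$

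Note that $\tilde\varphi(2\alpha)=\varphi(\alpha)$. We claim that, for nonzero series $p_i$,

$$\nu\Big(\sum_ip_i^2\Big)=\min_{\alpha\in T}\varphi(\alpha),\qquad T=\bigcup_i\operatorname{supp}p_i.\tag{12}$$

The inequality $\ge$ is immediate. Let $\alpha$ be the lexicographically first minimizer of $\varphi$ on $T$. If $2\alpha=\alpha'+\alpha''$ with $\alpha',\alpha''\in T$, then both are minimizers by midpoint concavity, so both equal $\alpha$. Hence $x^{2\alpha}$ has a positive coefficient in $\sum p_i^2$. This proves (12).

By (12) and the definition of $\tilde\varphi$, the function $\nu$ is admissible. So $\nu_a(p^2)\le\nu(p^2)=\min_{\operatorname{supp}p}\varphi$, as required. $\Box$

**Corollary 5.1** *Let $a$ be an interior minimizer.*

*(a) If $f=x_1^{2k}+\dots+x_l^{2k}+x_{l+1}^2+\dots+x_{n'}^2$ in formal coordinates, then*

$$\kappa_0(a)=\frac1k\binom{k+l}{l+1}.$$

*(b) If the Hessian of $f$ at $a$ has corank $l$, then $\kappa_0(a)\ge1+l/2$. Moreover, $\kappa_0(a)=1$ if and only if the Hessian is nonsingular.*

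**Proof:** (a) The concave function $\varphi_0(\alpha)=\min\{1,\sum_{i\le l}\alpha_i/k+\sum_{i>l}\alpha_i\}$ dominates $\varphi$. On the simplex $\{\alpha\in\mathbb N^l:|\alpha|\le k\}$, the difference $\varphi_0-\varphi$ is midpoint convex and vanishes at the vertices. Every other point of the simplex is the midpoint of two distinct points of it. So the lexicographically first maximizer of the difference is a vertex, and the difference vanishes on the simplex. By monotonicity, $\varphi=\varphi_0$ everywhere. Hence

$$\kappa_0(a)=\frac1k\sum_{i=0}^{k-1}\binom{i+l}{l}=\frac1k\binom{k+l}{l+1}.$$

(b) If $v$ lies in the kernel of the Hessian, the sum of squares $f(\tau v)$ has order at least $4$. Apply Lemma 3.1(b) to these arcs. For $t>1/2$, every $p\in\mathfrak b_0(t)$ vanishes at $a$ and has zero derivative along the kernel. So $\mathfrak b_0(t)$ has codimension at least $1+l$ for $t>1/2$, and at least $1$ for $t>0$. This gives the bound. The nonsingular case follows from the Morse lemma and (a). $\Box$

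By the splitting lemma, part (a) with $l=1$ covers every isolated interior minimizer of corank one, and gives $\kappa_0=(k+1)/2$. If Assumption 1.3 holds and all minimizers are interior, Corollary 4.1 now shows that the relaxations of large order are strictly complementary exactly when all the Hessians are nonsingular.

## 6 Examples

In the following examples $m=1$, so Lemma 2.1(c) applies. The order is taken sufficiently large.

**Example 1:** Let $V=\mathbb R$ and $g_1=x(1-x)$, and let $f\ne0$ have minimum $0$ on $[0,1]$. Assumption 1.1 holds because $1-x^2=2g_1+(1-x)^2$. Assumption 1.2 holds by the Markov–Lukács theorem.

Suppose that $f$ vanishes to order $k$ at a minimizer $a$. If $a$ is interior, Corollary 5.1 gives $\kappa(a)=(k+2)/2$.

At an endpoint, use $\tau=g_1$ as the coordinate. Rule (R3) with $p=\tau^i$, $q=\tau^{i+1}$ and $j=0,1$ shows that the sequence $\nu_a(\tau^i)$ is concave. It equals $0$ at $i=0$ and $1$ at $i=k$. Together with Lemma 3.1, this gives $\nu_a(h)=\min\{1,\operatorname{ord}h/k\}$. Hence

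$$\kappa(a)=\sum_{i<k}(1-i/k)=(k+1)/2.$$

So the limit masses are proportional to $k+2$ at interior zeros and to $k+1$ at endpoint zeros.

For $f=x^2(1-x)$, the analytic center is $\frac12\delta_0+\frac12\delta_1$, while

$$L^*=\tfrac35\,\delta_0+\tfrac25\,\delta_1.$$

These are the numbers of Example 1 in [6]. The ratio $3:2$ compares the multiplicity $3/2$ of a double zero on the boundary with the multiplicity $1$.

For $f=\prod_i(x-a_i)^{2k_i}$ with distinct interior points $a_i$, the masses are proportional to $k_i+1$, wherever the points lie. Thus every positive rational probability vector occurs. By Theorem 4.2, no other vector occurs at large orders under Assumptions 1.1–1.3. $\Box$

**Example 2:** On a disc in $\mathbb R^2$ centered at the origin, let

$$f=x_1^2\,|x-a|^2\,\big((x_1-b_1)^2+(x_2-b_2)^6\big),$$

where $a\ne b$ are interior points off the line $x_1=0$. The minimizers are $a$, $b$ and a whole diameter. Both $a$ and $b$ are resolved, with $\kappa_0(a)=1$ and $\kappa_0(b)=2$. By Theorem 4.1, the point $b$ receives exactly twice the mass of $a$. $\Box$

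**Example 3:** The multiplicity is not determined by the size of $f$ up to constant factors. Let

$$f_1=x_1^4x_2^2+x_1^2x_2^4+x_3^6+x_1^8+x_2^8,\qquad f_2=f_1+x_1^2x_2^2x_3^2.$$

The arithmetic–geometric mean inequality gives $f_1\le f_2\le\frac43f_1$ on $\mathbb R^3$. The corresponding functions of Theorem 5.1 satisfy $\varphi_1\le\varphi_2$ and $\varphi_2(1,1,1)=1$.

The concave function

$$\varphi_0(\alpha)=\min\Big\{1,\ \frac{|\alpha|}3,\ \frac{\alpha_1}2+\frac{\alpha_2}4+\frac{\alpha_3}3,\ \frac{\alpha_1}4+\frac{\alpha_2}2+\frac{\alpha_3}3\Big\}$$

equals $1$ on the set $S$ of $f_1$ and at $(1,1,1)$. A pair of distinct points of $\mathbb N^3$ with midpoint $(1,1,1)$ contains either a point with $|\alpha|\le2$ or one of $(0,1,2)$, $(1,0,2)$, $(0,2,1)$. At each of these, $\varphi_0\le11/12$. So $\varphi_0$ remains midpoint concave if its value at $(1,1,1)$ is lowered to $23/24$. Hence $\varphi_1(1,1,1)\le23/24$, and $f_1$ has larger multiplicity than $f_2$ at the origin.

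Now minimize $f_1(x)f_2(x-a)$ over a ball that contains $0$ and $a\ne0$ in its interior. Up to constant factors, the objective has the same size near the two minimizers. Yet the central path gives more mass to $0$. The exponents used here are those of the Motzkin form, which is nonnegative but not a sum of squares. $\Box$

## 7 Infeasible central paths

Infeasible-start methods follow paths whose residuals are proportional to $\mu$. This section shows that their limits are governed by the same multiplicities, and that the residuals enter only through one number at each minimizer.

**Theorem 7.1** *Let Assumptions 1.1–1.3 hold, and let $d$ be large. Let $(X'_\mu,\lambda'_\mu,L'_\mu,Z'_\mu)$ be bounded as $\mu\downarrow0$, with $Z'_\mu\succ0$, $X'_\mu Z'_\mu=\mu I$ and $L'_\mu(1)=1$. Suppose that*

$$Z'_\mu=M(L'_\mu)+O(\mu),\qquad M^T(X'_\mu)=f-\lambda'_\mu+\mu\psi_\mu,\qquad\psi_\mu\to\psi\in E.$$

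*Then*

$$\lim_{\mu\downarrow0}L'_\mu=\sum_{i=1}^r\frac{\kappa(a_i)}{s+\psi(a_i)}\,\delta_{a_i},$$

*where $s>-\min_i\psi(a_i)$ is the unique number for which the masses add up to one.*

**Proof:** Since $(L'_\mu-L_\mu)(1)=0$, we have

$$(X'_\mu-X_\mu)\bullet(Z'_\mu-Z_\mu)=\mu\,(L'_\mu-L_\mu)(\psi_\mu)+O(\mu)=O(\mu).$$

Expanding the left side gives $(Z'_\mu)^{-1}\bullet Z_\mu+Z_\mu^{-1}\bullet Z'_\mu=O(1)$. Hence $cZ_\mu\preceq Z'_\mu\preceq CZ_\mu$, and

$$L'_\mu(f)=X_\mu\bullet M(L'_\mu)+\lambda_\mu=O(\mu).$$

If $L^0$ is strictly feasible and $C$ is large, then $(L'_\mu+C\mu L^0)/(1+C\mu)$ is feasible, with objective value $O(\mu)$. So $L'_\mu(h)=O(\mu^{\omega(h)})$ for all $h\in E$, and every limit point of $L'_\mu$ is optimal.

Let $L'=\sum_iw_i\delta_{a_i}$ be a limit point, and pass to a sequence converging to it. Lemma 4.2(a) gives functionals with

$$-\frac{\lambda'_\mu}{\mu}\Lambda_\mu(1)+\Lambda_\mu(\psi_\mu)=(Z'_\mu)^{-1}\bullet M(\Lambda_\mu)\to s_d.$$

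Hence $-\lambda'_\mu/\mu$ has a finite limit $s$ along the sequence. The same identity with the functionals of Lemma 4.2(b), together with Lemma 3.3(iv), gives

$$w_i\big(s+\psi(a_i)\big)=\kappa(a_i)\qquad(i=1,\dots,r).$$

So all $s+\psi(a_i)$ are positive, and $\sum_i\kappa(a_i)/(s+\psi(a_i))=1$. The left side is strictly decreasing in $s$ on this range. Therefore $s$ and the limit point are unique. $\Box$

## 8 Concluding remarks

For exact moment relaxations of high order, the limit of the central path can be read off from the polynomial problem. Under Assumptions 1.1–1.3, the analytic center weights each minimizer by the count $\rho$ of constraints that are inactive there, including $g_0$. The central path weights it by the multiplicity $\kappa$, and the matrix $F_N^*$ of [6] records the total excess of $\kappa$ over $\rho$.

We close with a comparison and with the limits of these results.

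- Gibbs measures also select a mixture of minimizers as the temperature tends to zero. For nondegenerate interior minimizers in $\mathbb R^n$, their limit masses are proportional to $(\det\nabla^2f)^{-1/2}$ [7]. The central path gives such minimizers equal masses, and among interior minimizers it responds only to degeneracy.

- We have not bounded the order from which Theorem 4.2 holds. In our proof it depends on the degrees of the certificates supplied by Lemma 2.1. Nothing is claimed for lower orders, for hierarchies without finite convergence, or for iterates that merely stay in a neighborhood of the path.

- If there are infinitely many minimizers, Theorem 4.1 gives the masses of the resolved ones. It leaves open how the rest of the limit is distributed, for instance along the diameter in Example 2.
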